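# The Price of Automatic Dimensionality Selection in Fully-observed Matrix Factorization Is Exponentially Small

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical variational Bayesian matrix factorization chooses the rank and the noise variance by itself. We ask how much accuracy an automatic method of this kind has to give up. For an $L\times M$ target of rank $r$, with $L\le M$ and noise variance $\sigma^2$, even an estimator that is told $r$ and $\sigma$ has worst-case mean squared error at least $\sigma^2r(L+M-r)$. In this paper, we construct one reweighted SVD that attains this value for all ranks simultaneously, up to an *additive* term $C\sigma^2e^{-c(M-r)}$. The result holds at every matrix size, as an oracle inequality for arbitrary targets, and the exponential order cannot be improved. We further show that the same accuracy is attainable without knowing the noise variance, for all ranks up to any fixed fraction $\alpha<1$ of $L$. By comparison, the global empirical variational Bayesian solution can lose a factor of $5/4$.

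**Keywords:** matrix factorization, automatic dimensionality selection, oracle inequality, unknown noise variance, singular value shrinkage

## 1. Introduction

Recovering a low-rank matrix from a noisy observation of all its entries is the basic problem of *matrix factorization* (MF). In applications, neither the rank nor the noise level is usually known.

The *variational Bayesian* (VB) approach offers *automatic dimensionality selection* (Bishop, 1999). Nakajima et al. (2013) proved that its global solution is a reweighted singular value decomposition (SVD). They also solved its empirical variant, which needs no tuning. They raised the question of whether VB pruning should be judged by closeness to rigorous Bayesian estimation or by performance. Following the second view, Nakajima et al. (2015) gave conditions for correct recovery of the rank. The best accuracy that a tuning-free method can reach was not determined.

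Earlier accuracy guarantees are of two kinds. Finite-sample oracle inequalities are known for rank and trace-norm penalties (Bunea et al., 2011; Koltchinskii et al., 2011), also with unknown variance (Giraud, 2011; see also Chatterjee, 2015). They lose a constant factor in the dimension term. Optimally tuned soft thresholding also loses such a factor (Donoho and Gavish, 2014). The Efron–Morris estimator matches the best linear rule up to $2L(L+1)\sigma^2$ when $M>L+1$ (Matsuda, 2022).

Sharp constants are known asymptotically. For fixed rank and growing size, optimal shrinkage attains $\sigma^2r(L+M)(1+o(1))$ without knowing $r$ or $\sigma$ (Shabalin and Nobel, 2013; Gavish and Donoho, 2017). Pourkamali and Macris (2024) study growing rank under invariant priors.

In this paper, we determine the order of the price of automatic selection at finite size. There are two main results:

1. **Unknown rank.** One estimator satisfies an oracle inequality with constant one on both the approximation error and the number of free parameters. The remainder is exponentially small in $M-r$, and a remainder of this order is necessary.

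2. **Unknown rank and unknown noise variance.** A scale-equivariant estimator achieves the same for $r\le\alpha L$, for any fixed $\alpha<1$. This is impossible for $\alpha=1$.

The proofs build on Stein's (1974) risk formula and index-dependent shrinkage, and on the shrinkage of Efron and Morris (1972). We also use the cancellation for exponential weights at temperature $4\sigma^2$ (Leung and Barron, 2006), and an analogue of the IMS localization formula (Simon, 1983). The new step is to show that the candidate estimator for each rank has a margin in its risk estimate, and that this margin pays for selecting the rank and the variance.

Section 2 formulates the problem, and Section 3 gives the estimators and the theorems. Section 4 treats reduced rank regression. Section 5 compares the results with empirical VB, and Section 6 concludes. The proofs are in the appendices.

## 2. Formulation

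### 2.1 Fully-observed Matrix Factorization

We observe
$$V=U+\mathcal E\in\mathbb R^{L\times M},\qquad \nu:=M-L\ge0,$$
where $U$ is fixed and $\mathcal E$ has independent $\mathcal N(0,\sigma^2)$ entries. We write $\gamma_h(\cdot)$ for the $h$-th largest singular value and $\|\cdot\|$ for the Frobenius norm. Let
$$D_r=r(L+M-r),\qquad T_r(U)=\sum_{h>r}\gamma_h(U)^2 .$$
These are the dimension of the rank-$r$ model and its approximation error. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except that they may depend on $\alpha$ when the variance is unknown.

### 2.2 Reweighted SVD

Let $V=\sum_h\gamma_h\boldsymbol\omega_{b_h}\boldsymbol\omega_{a_h}^\top$ be the SVD, and put $s_h=\gamma_h^2$ and $s_{L+1}=0$. A vector function $\psi(s)$ defines the estimator
$$\widehat U[\psi]=\sum_{h=1}^L(1-\psi_h)\gamma_h\boldsymbol\omega_{b_h}\boldsymbol\omega_{a_h}^\top .$$
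We call $\psi$ *regular* if it takes values in $[0,1]^L$ and is Lipschitz in $(\log s_1,\dots,\log s_L)$ on $\{s_1>\dots>s_L>0\}$. With $\phi_h=s_h\psi_h$ and $v>0$, define
$$\mathcal D[\psi]=\sum_h\Big\{(\nu-1)\psi_h+2\frac{\partial\phi_h}{\partial s_h}+2\sum_{l>h}\frac{\phi_h-\phi_l}{s_h-s_l}\Big\},\qquad S_v[\psi]=v\sum_hs_h\psi_h^2-2\mathcal D[\psi]. \tag{1}$$

**Proposition 1** (Stein, 1974; see also Candès et al., 2013) *For regular $\psi$, $\mathcal D[\psi]$ is the divergence of $V-\widehat U[\psi]$. If $\sigma=1$, then $\mathbb E\|\widehat U[\psi]-U\|^2=LM+\mathbb E S_1[\psi]$.*

Appendix D.1 verifies this formula under our regularity condition.

## 3. Theoretical Analysis

We treat known noise variance (Section 3.1), unknown noise variance (Section 3.2), and optimality (Section 3.3).

### 3.1 Unknown Rank

Rescale so that $\sigma=1$. The construction uses absolute constants $C_0,N,\kappa,\lambda,\varepsilon,\eta>0$, fixed in this order in Appendix D. For $0\le k\le L$ and $1\le h\le L$, let
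$$p_k=L-k,\qquad q_k=M-k,\qquad u_k=q_k+1,\qquad d_h=L+M-2h+1 .$$
Let $I_k=\{h\ge1:k-Nu_k<h\le k\}$, and define
$$R_k=\sum_{l>k}s_l,\qquad \tau_k=\sum_{h\in I_k}\frac{u_k}{s_h+u_k},\qquad \Pi_k=\sum_{h\le k}\frac{d_h^2}{s_h+d_h}.$$

We first define a candidate for rank $k$. Call $I_k\cup\{k+1,\dots,L\}$ the *block*. Let $P$ be a random orthogonal projection of rank $p_k$ on the block coordinates. Its density with respect to the uniform law is proportional to
$$\exp\Big(-\frac{1-2\lambda}{4}\sum_{h\in\text{block}}s_hP_{hh}\Big). \tag{2}$$
Let $n_h$ be the mean of $P_{hh}$, and let $\Phi_k=s_{k+1}+(C_0+1)u_k$. Set
$$\psi^k_h=\begin{cases}n_h+\lambda(1-n_h)\dfrac{u_k}{s_h+u_k}&\text{if $h$ is in the block},\\[3mm] \min\Big\{1,\dfrac{\nu+\max(L-h,\Phi_k)}{s_h}\Big\}&\text{otherwise}.\end{cases}$$
For $\lambda=0$, the first line is a Bayesian MF estimator. It corresponds to a uniform prior on the column space, a flat prior on the other factor, and a doubled noise variance.

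We then average over ranks, using a modified Akaike criterion:
$$F_k=R_k-2p_kq_k+\kappa p_k\tau_k-\varepsilon\Pi_k,\qquad \rho_k=\frac{e^{-\eta F_k}}{\sum_je^{-\eta F_j}},\qquad \bar\psi=\sum_{k=0}^L\rho_k\psi^k .$$
We obtain the following theorem (the proof is given in Appendix A):

**Theorem 2** *Let $\widehat U$ be $\sigma$ times the estimator $\widehat U[\bar\psi]$ applied to $V/\sigma$. For all $L\le M$ and every $U\in\mathbb R^{L\times M}$,*
$$\mathbb E\|\widehat U-U\|^2\le\min_{0\le r\le L}\Big\{T_r(U)+\sigma^2r(L+M-r)+C\sigma^2e^{-c(M-r)}\Big\}.$$

### 3.2 Unknown Rank and Unknown Noise Variance

Fix $\alpha\in(0,1)$, and put $j=\lfloor\alpha L\rfloor+1$ and $\beta=L/M$. We look for the smallest noise level at which a target of rank at most $\alpha L$ explains the observed spectrum.

For $y,t>0$ and a probability measure $\mu$ on $[0,\infty]$, let
$$f=\frac1L\sum_h\frac{y}{s_h/M+y^2},\qquad z_1=y+t\Big(\beta f+\frac{1-\beta}y\Big),\qquad z_2=y+t\beta f,$$
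$$m_\mu(w)=\int\frac{d\mu(x)}{x+w},\qquad \operatorname{Res}_s(y,t,\mu)=f-z_2\,m_\mu(z_1z_2).$$
The equation $\operatorname{Res}=0$ is the information-plus-noise equation of Dozier and Silverstein (2007). Define
$$\Delta(s)=\min_{\mu(\{0\})\ge1-\alpha}\ \max_{1\le y\le2}|\operatorname{Res}_s(y,1,\mu)|,\qquad \widehat v(s)=\inf_{v\ge s_j/(16M)}v\,e^{K_0\Delta(s/v)} .$$
Finally, we average over scales close to $\widehat v$:
$$\widehat\psi(s)=\int\bar\psi(se^{-a})\,\pi\big(a-\log\widehat v(s)\big)\,da,\qquad \pi(x)=\tfrac A2e^{-A|x|}. \tag{3}$$
The constants $K_0$ and $A/M$ depend only on $\alpha$. If $M$ is so small that $A<2$, we set $\widehat\psi=0$ instead. The estimator is scale-equivariant and uses neither $r$ nor $\sigma$. We have the following theorem (the proof is given in Appendix B):

**Theorem 3** *For every $\alpha\in(0,1)$ there are $c,C>0$ such that, for all $L\le M$, all $\sigma>0$, and all $U$ with $\gamma_j(U)^2\le c\sigma^2M$,*
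$$\mathbb E\|\widehat U[\widehat\psi]-U\|^2\le\min_{0\le r\le\alpha L}\big\{T_r(U)+\sigma^2r(L+M-r)\big\}+C\sigma^2e^{-cM}.$$
*In particular, the risk at every $U$ of rank $r\le\alpha L$ is at most $\sigma^2(D_r+Ce^{-cM})$.*

No lower bound, upper bound or separation is assumed for the leading singular values.

### 3.3 Optimality

For an arbitrary estimator, which may depend on $\sigma$, define its excess risk at rank $r$ by
$$X_r=\sup_{\operatorname{rank}U\le r}\sigma^{-2}\,\mathbb E\|\widehat U-U\|^2-D_r .$$
The following theorem is proved in Appendix C:

**Theorem 4** *(a) Every estimator has $X_r\ge0$ for all $r\le L$. For $r<L$, it also has*
$$\max(X_r,X_{r+1})\ge e^{-8(M-r)}.$$
*(b) Suppose that an estimator does not depend on $\sigma$, and has risk at most $LM/4$ at $U=0$, $\sigma=1$. Then $\sup_{U,\sigma}\sigma^{-2}\mathbb E\|\widehat U-U\|^2=\infty$.*

Thus the remainder in Theorem 2 is optimal up to the values of $c$ and $C$, and Theorem 3 cannot include full-rank targets.

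## 4. Matrix Factorization for Multivariate Analysis

Consider reduced rank regression $\boldsymbol y_i=U\boldsymbol x_i+\boldsymbol\varepsilon_i$, $i=1,\dots,n$, with independent $\boldsymbol\varepsilon_i\sim\mathcal N(\mathbf 0,\sigma'^2I_L)$. Assume that the inputs are whitened, so that $n^{-1}\sum_i\boldsymbol x_i\boldsymbol x_i^\top=I_M$.

Then $V=n^{-1}\sum_i\boldsymbol y_i\boldsymbol x_i^\top$ follows our model with $\sigma^2=\sigma'^2/n$, and $\|\widehat U-U\|^2$ is the average squared error of the fitted means. Theorem 2 bounds its expectation by
$$\min_r\Big\{T_r(U)+\frac{\sigma'^2}{n}\big(D_r+Ce^{-c(M-r)}\big)\Big\}$$
for every sample size. This includes singular values of order $n^{-1/2}$, for which the rank cannot be identified reliably.

## 5. Discussion

### 5.1 Comparison with Empirical VB

Let $L=M$ and let $\sigma=1$ be known. By Theorem 5 and Corollary 2 of Nakajima et al. (2013), the global empirical VB solution discards every singular value up to $2\sqrt M$. Substituting $\gamma_h=\sqrt M(x+1/x)$ with $x>1$ in their formulas shows that it also discards $\gamma_h$ whenever $2\log(1+x^2)>x^2$. This holds for $1<x^2\le2.51$.

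Take $U$ of rank one with $\|U\|^2=x^2M$ and $x^2=5/2$. Then $\gamma_1/\sqrt M\to x+1/x$ in probability (Benaych-Georges and Nadakuditi, 2012). Hence the empirical VB estimate is zero with probability tending to one, and its risk is at least $(5/2-o(1))M$. Our estimators have risk at most $2M-1+Ce^{-cM}$. The loss of empirical VB is therefore not a necessary cost of automatic selection.

### 5.2 Limitations and Extensions

The constants have not been optimized and are not intended for practical use. The weights involve the integral (2), and they do not vanish exactly as the VB weights do. It remains open whether a sparse closed-form rule achieves the same bounds, and how fast $\alpha$ may approach one. The proofs use Gaussian noise and full observation.

## 6. Conclusion

In fully-observed MF, not knowing the rank costs only an exponentially small additive term in the worst-case risk. The same holds when the noise variance is also unknown, provided that the rank is at most a fixed fraction of the smaller dimension. Both bounds are attained by a reweighted SVD.

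## Appendix A. Proof of Theorem 2

From now on $\sigma=1$, unless stated otherwise. Inequalities involving derivatives hold almost everywhere. We use two lemmas, proved in Appendix D.

**Lemma 5** *For every $U$ and $r$, $\ \mathbb E[R_r+2\kappa p_r\tau_r]\le T_r(U)+p_rq_r$.*

**Lemma 6** *The function $\bar\psi$ is regular. There are absolute constants $\delta\in(0,1/2)$ and $c_1>0$ such that, for $|v-1|\le\delta$ and every $r$,*
$$S_v[\bar\psi]+c_1u_r\sum_h|\bar\psi_h-\mathbf 1_{h>r}|\le vR_r-2p_rq_r+\kappa p_r\tau_r+Ce^{-cu_r}. \tag{4}$$
*Moreover, $S_v[\bar\psi]\le C(1+v)M^2$ for all $v>0$.*

Take $v=1$ in (4). By Proposition 1 and Lemma 5, the risk is at most $LM-p_rq_r+T_r(U)+Ce^{-cu_r}$. Since $LM-p_rq_r=D_r$, the theorem follows. ∎

## Appendix B. Proof of Theorem 3

By equivariance we may assume $\sigma=1$. The next lemma is proved in Appendix D.6.

**Lemma 7** *For a suitable $K_0$, $\log\widehat v$ is $K$-Lipschitz in $\log s$ for the maximum norm, where $K$ depends only on $\alpha$. If $\gamma_j(U)^2\le cM$, then $\mathbb E\widehat v^{\,2}\le C$ and $\mathbb P(|\log\widehat v|>\delta/4)\le Ce^{-cM}$.*

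Put $A=c_1(1-\alpha)M/(4K)$. If $A<2$, then $M$ is bounded and the claim is trivial. Otherwise fix $r\le\alpha L$, so that $4KA\le c_1u_r$. The function $\widehat\psi$ is regular by Lemmas 6 and 7.

By (1), the value of $S_1[\bar\psi(\cdot/v)]$ at $s$ equals the value of $S_v[\bar\psi]$ at $s/v$. When we differentiate (3), the dependence of $\widehat v$ on $s$ adds to $\mathcal D[\widehat\psi]$ the term
$$-2\sum_h\frac{\partial\log\widehat v}{\partial\log s_h}\int\big(\bar\psi_h(se^{-a})-\mathbf 1_{h>r}\big)\,\pi'(a-\log\widehat v)\,da .$$
The indicator could be inserted because $\int\pi'=0$. Use $|\pi'|=A\pi$, and apply Jensen's inequality to the quadratic part of $S_1$. With $v=e^a$, this gives
$$S_1[\widehat\psi](s)\le\int\Big(S_v[\bar\psi]+4KA\sum_h|\bar\psi_h-\mathbf 1_{h>r}|\Big)(s/v)\;\pi(a-\log\widehat v)\,da .$$

Let $B=R_r(s)-2p_rq_r+2\kappa p_r\tau_r(s)$, and note that $B\ge-2M^2$. For $|a|\le\delta/2$, the bracket is at most $B+Ce^{-cM}$ by (4), because $vR_r(s/v)=R_r(s)$ and $\tau_r(s/v)\le2\tau_r(s)$. For all other $a$, it is at most $B+C(1+v)M^2$. Since $A\ge2$, we have $\int e^x\pi\le C$ and $\int_{|x|>\delta/4}(1+e^x)\pi\le Ce^{-cM}$. Therefore
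$$S_1[\widehat\psi]\le B+CM^2(1+\widehat v)\big(e^{-cM}+\mathbf 1_{|\log\widehat v|>\delta/4}\big).$$
Take expectations, and use Lemma 5, Lemma 7 and the Cauchy–Schwarz inequality. Proposition 1 completes the proof. ∎

## Appendix C. Proof of Theorem 4

(a) We combine a local limit with the two-point argument of Brown and Low (1996). Assume $X_r<\infty$. The matrix
$$\begin{pmatrix}tI+\Xi_{11}&\Xi_{12}\\ \Xi_{21}&\Theta+\Xi_{21}(tI+\Xi_{11})^{-1}\Xi_{12}\end{pmatrix},$$
whose first block is $r\times r$, has rank $r+\operatorname{rank}\Theta$ for large $t$. The three blocks $\Xi$ have $D_r$ entries in total.

Let $E=\operatorname{diag}(I,0)$. The estimators $V\mapsto\widehat U(V+tE)-tE$ are bounded in $L^2$ on every ball. A subsequence therefore converges weakly on every ball as $t\to\infty$. The corresponding Gaussian densities converge locally uniformly. By lower semicontinuity, the limit $\widetilde U$ has risk at most $D_{r+i}+X_{r+i}$ at $\left(\begin{smallmatrix}\Xi_{11}&\Xi_{12}\\\Xi_{21}&\Theta\end{smallmatrix}\right)$, for every $\Xi$ and every $\Theta$ of rank $i\in\{0,1\}$.

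Give $\Xi$ an isotropic Gaussian prior whose variance tends to infinity. For each $\Theta$, the Bayes risk for $\Xi$ is at least $D_r-o(1)$. Let $\mathbb E_\Theta$ include the average over this prior, and put $d=D_{r+1}-D_r$. For $\Theta$ of rank one, we get
$$\mathbb E_0\|\widetilde U_{22}\|^2\le X_r+o(1),\qquad \mathbb E_\Theta\|\widetilde U_{22}-\Theta\|^2\le d+X_{r+1}+o(1).$$
The first inequality gives $X_r\ge0$, also when $r=L$.

Suppose that $r<L$ and $X_{r+1}\le1$, and take $\|\Theta\|^2=4(d+1)$. The likelihood ratio has second moment $e^{\|\Theta\|^2}$, so
$$\sqrt{d+1}-o(1)\le\mathbb E_\Theta\|\widetilde U_{22}\|\le e^{2(d+1)}\sqrt{X_r+o(1)} .$$
Since $d+1\le2(M-r)$, the claim follows.

(b) Draw the entries of $U$ independently from $\mathcal N(0,1-\sigma^2)$. Then $V$ is standard Gaussian, so $\mathbb E\|\widehat U\|^2\le LM/4$. The average risk is thus at least $LM(\sqrt{1-\sigma^2}-1/2)^2$ for small $\sigma$. Divide by $\sigma^2$ and let $\sigma\to0$. ∎

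## Appendix D. Proof of Lemmas

We drop the subscript $k$ from $p,q,u,\tau,\Phi$ when it is fixed.

### D.1 Verification of Proposition 1

Let $g=V-\widehat U[\psi]=\sum_h\psi_hγ_h\nabla\gamma_h$. The Jacobian of the SVD is proportional to $\mathcal J=\prod_h\gamma_h^\nu\prod_{h<l}(s_h-s_l)$. Hence
$$\operatorname{div}g=\mathcal J^{-1}\sum_h\frac{\partial(\mathcal J\psi_h\gamma_h)}{\partial\gamma_h}=\mathcal D[\psi].$$
This is integrable, because $\mathcal J$ cancels the denominators.

Multiply $g$ by smooth cutoffs in $(\gamma_h-\gamma_{h+1})/a$ and in $\gamma_L/a$, and integrate by parts. The first cutoffs have gradients $O(1/a)$ on sets of polynomially weighted Gaussian measure $O(a^2)$. The last has a bounded derivative along $g$, on a set of measure $O(a)$. Letting $a\to0$ gives $\mathbb E\operatorname{tr}(\mathcal E^\top g)=\mathbb E\mathcal D[\psi]$. Now expand $\|\mathcal E-g\|^2$. ∎

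### D.2 An Approximate Equipartition Bound

**Lemma 8** *Let $X\in\mathbb R^{m\times p}$ have density proportional to $e^{-Q}\det(I-X^\top X)^{-1/2}$ on $\{\gamma_1(X)<1\}$, where $Q=\sum_{h,l}(a_h+b_l)X_{hl}^2$ and $a_h,b_l\ge0$. Let $J=m+p$, and write $\langle\cdot\rangle$ for the mean. Then*
$$\langle Q\rangle\le\frac{mp}2+CJ^{2/3}\langle\|X\|^2\rangle,\qquad \sum_l(a_h+b_l)\langle X_{hl}^2\rangle\le Cp\quad\text{for each }h .$$

*Proof.* Condition on the singular vectors, and let $y_i$ be the $\min(m,p)$ squared singular values in decreasing order. Then $Q=\sum_ic_iy_i$ with $c_i\ge0$. The conditional density is
$$f(y)\propto\prod_{i<j}(y_i-y_j)\prod_iy_i^\vartheta(1-y_i)^{-1/2}e^{-c_iy_i},\qquad \vartheta=\frac{|m-p|-1}2 .$$
We prove the first bound for this density. Put $t=\langle\sum y_i\rangle$. Integration by parts gives
$$\Big\langle\sum_ic_ig(y_i)\Big\rangle=\Big\langle\sum_i\Big(g'(y_i)+\frac{\vartheta g(y_i)}{y_i}+\frac{g(y_i)}{2(1-y_i)}\Big)+\sum_{i<j}\frac{g(y_i)-g(y_j)}{y_i-y_j}\Big\rangle$$
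for $g(y)=y(1-y)$ and for $g(y)=y^2(1-y)^{3/4}$. In both cases the boundary terms vanish. The first choice yields
$$\Big\langle\sum c_iy_i(1-y_i)\Big\rangle=\frac{mp}2-\frac J2t. \tag{5}$$
For the second choice, the left side is nonnegative and the divided differences are at most $y_i+y_j$. Also $g'+g/(2(1-y))\le2y-\frac14y^2(1-y)^{-1/4}$. Hence
$$\Big\langle\sum y_i^2(1-y_i)^{-1/4}\Big\rangle\le4Jt. \tag{6}$$

Let $a=J^{-1/2}/4$. The map $\mathcal T:y_i\mapsto y_i-ay_i^2$ sends the domain injectively into itself. By Jensen's inequality, the mean of $\log\{f(\mathcal Ty)\det\mathcal T'(y)/f(y)\}$ is nonpositive. This logarithm equals
$$a\sum c_iy_i^2+\sum\log(1-2ay_i)+\vartheta\sum\log(1-ay_i)+\sum_{i<j}\log\big(1-a(y_i+y_j)\big)-\frac12\sum\log\Big(1+\frac{ay_i^2}{1-y_i}\Big).$$
The last logarithm is at most $y_i$ when $y_i\le1/2$. It is always at most
$$\log\frac1{1-y_i}\le4\log J+4J^{-1}(1-y_i)^{-1/4}.$$
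By (6), the last sum therefore has mean at most $Ct\log J$. Using $|\log(1-x)+x|\le x^2$ on $[0,1/2]$ for the other sums, we obtain
$$\Big\langle\sum c_iy_i^2\Big\rangle\le\frac{J+1}2t+CaJt+Ca^{-1}t\log J .$$
Adding (5) proves the first bound.

For the second bound, fix all rows except row $h$, denoted by $\boldsymbol x^\top$. The matrix $B=I-X^\top X+\boldsymbol x\boldsymbol x^\top$ is then fixed. Write $\boldsymbol x=\sqrt y\,B^{1/2}\boldsymbol e$, and fix the unit vector $\boldsymbol e$. The density of $y$ is proportional to $y^{p/2-1}(1-y)^{-1/2}e^{-c'y}$, where $c'y$ is the contribution of row $h$ to $Q$. This is the density above with $m=1$, so $\langle c'y\rangle\le Cp$. ∎

### D.3 The Candidate for a Fixed Rank

**Lemma 9** *Let $\zeta_k=e^{-u_k}+s_{k+1}^2\mathbf 1\{s_{k+1}>10u_k\}$. The constants can be chosen so that*
$$S_1[\psi^k]\le F_k-\varepsilon\Pi_k+C\zeta_k, \tag{7}$$
$$\Big|\sum_hs_h(\psi_h^k)^2-R_k\Big|\le C\Pi_k+C\zeta_k, \tag{8}$$
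$$\sum_h|\psi^k_h-\mathbf 1_{h>k}|\le C\sum_{h\le k}\frac{d_h}{s_h+d_h}+C\zeta_k. \tag{9}$$

*Proof.* Assume $\lambda\le1/4$. Put $m=|I_k|$, $J=m+p$ and $w_h=u/(s_h+u)$. We call $s$ *good* if $s_{k+1}\le10u$. Double sums below run over $h\in I_k$ and $l>k$.

**Step 1: Moments of the projection.** Almost surely, $P=YY^\top$ with $Y=\binom{X}{(I-X^\top X)^{1/2}}$ and $X\in\mathbb R^{m\times p}$. Under the uniform law, $X$ is distributed as an $m\times p$ corner of a Haar orthogonal matrix of order $m+p$. Its density is proportional to $\det(I-X^\top X)^{-1/2}$ (Eaton, 1989, Chapter 7).

Let $x_{hl}$ be the mean of $X_{hl}^2$ under (2), and let $t=\sum x_{hl}$. Then
$$n_h=\sum_lx_{hl},\qquad 1-n_l=\sum_hx_{hl},\qquad \sum_{\rm block}s_in_i=R_k+\sum(s_h-s_l)x_{hl}.$$
Since $s_h-s_l=(s_h-s_{k+1})+(s_{k+1}-s_l)$, Lemma 8 gives
$$(1-2\lambda)\sum(s_h-s_l)x_{hl}\le2mp+CJ^{2/3}t,\qquad \sum_l(s_h-s_l)x_{hl}\le C_0p. \tag{10}$$
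This defines $C_0$. If $m=0$ or $p=0$, the sums are empty. Now fix
$$N=\lceil8(C_0+11)\rceil,\qquad \kappa=1/(4+12N).$$

By (10), $s_hn_h\le s_{k+1}+C_0p$ for $h\in I_k$. Consequently,
$$\phi_i\le\Phi\ \text{ on the block},\qquad t\le(\Phi/u)\tau. \tag{11}$$
For good $s$ we have $8\Phi\le Nu$, and hence $t\le C\tau$. For every $s$ we have $t,\tau\le Nu$.

**Step 2: The block.** The terms of (1) with $h$ in the block form the same expression for a $J\times(m+q)$ matrix $V'$. The weights $n$ correspond to the vector field $\langle P\rangle V'$, where $P$ has weight $\exp(-(1-2\lambda)\|PV'\|^2/4)$. Differentiating under the integral gives
$$\mathcal D[n]=p(m+q)-\frac{1-2\lambda}2\sum s_in_i(1-n_i).$$

Write $\psi^k=n+\lambda\chi$ with $\chi_i=(1-n_i)w_i$. The derivative $\partial n_i/\partial s_i$ is a negative multiple of a variance. Exchanging two coordinates in (2) shows that $n_i\le n_{i'}$ when $s_i>s_{i'}$. Since $s_iw_i$ increases with $s_i$, the derivative and difference terms in $\mathcal D[\chi]$ are nonnegative. Thus $\mathcal D[\chi]\ge(\nu-1)\sum\chi_i$.

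We also have $s_i\chi_i^2\le u\chi_i$. With (10), the block's contribution to $S_1[\psi^k]$ is at most
$$R_k-2pq+CJ^{2/3}t+2\lambda\Big(\sum s_in_i^2-R_k+\sum s_in_i\chi_i\Big)+\lambda(\lambda u-2\nu+2)\sum\chi_i. \tag{12}$$
To bound the large bracket, use $s_lw_l\le s_l$ and $s_hw_h\le s_l+w_h(s_h-s_l)$. We get
$$\sum s_in_i^2-R_k=\sum x_{hl}\{n_h(s_h-s_l)-s_l(1-n_h+n_l)\},$$
$$\sum s_in_i\chi_i=\sum x_{hl}\{(1-n_h)s_hw_h+n_ls_lw_l\}\le\sum x_{hl}\{w_h(s_h-s_l)+s_l(1-n_h+n_l)\}.$$
By (10), their sum is at most $C_0p(t+\tau)$.

Next, $\sum\chi_i=\tau+\sum x_{hl}(w_l-w_h)$ lies in $[\tau,\tau+t]$. Since $\nu=u-1-p$, we have $\lambda u-2\nu+2\le-u+2p+4$. As $J\le(N+1)u$, the expression (12) is at most
$$R_k-2pq-\lambda u\tau+C(\lambda p+u^{2/3})(t+\tau),$$
where $C$ does not depend on $\lambda$.

Fix $\lambda$ so small that $C\lambda p(t+\tau)\le\kappa p\tau$ for good $s$. For such $s$, the term with $u^{2/3}$ is at most $\lambda u\tau/2$ if $u$ exceeds an absolute constant, and is bounded otherwise. If $s$ is not good, both terms are at most $Cu^2\le Cs_{k+1}^2$. In all cases, the block contributes at most
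$$R_k-2pq+\kappa p\tau-\tfrac12\lambda u\tau+C\zeta_k. \tag{13}$$
For $h\in I_k$ we have $u\le d_h\le(2N+2)u$, so
$$uw_h\le\frac{d_h^2}{s_h+d_h}\le(2N+2)^2uw_h. \tag{14}$$

**Step 3: The remaining indices.** Let $h$ be outside the block, and put $i=L-h\ge Nu$ and $b=\nu+\max(i,\Phi)$. Then $d_h=2i+\nu+1$. By (11), every $l>h$ satisfies $\phi_l\le\nu+\max(L-l,\Phi)\le b$, as well as $\phi_l\le s_l$. Hence the $h$-th term $e_h$ of $S_1[\psi^k]$ satisfies
$$e_h\le s_h-2d_h\quad\text{if }s_h<b,\qquad s_he_h\le b(b-2\nu+2)-4\sum_{l>h}(b-\phi_l)\quad\text{if }s_h>b .$$

Suppose that $i\ge8\Phi$, which implies $i\ge8$. Then $b=\nu+i\le d_h$, so $e_h\le-d_h$ in the first case. In the second case,
$$\sum_{l>h}(b-\phi_l)\ge\frac{i(i+1)}2-i\Phi\ge\frac{3i^2}8+\frac i2,$$
and so $s_he_h\le-i^2/2-\nu^2+2\nu\le-d_h^2/20$. In both cases,
$$e_h\le-\frac{d_h^2}{20(s_h+d_h)},\qquad \psi^k_h\le\frac{2d_h}{s_h+d_h},\qquad \phi_h\le d_h. \tag{15}$$

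Indices with $i<8\Phi$ exist only if $s$ is not good, and then $\Phi\le Cs_{k+1}$. There are at most $8\Phi$ of them, and each has $e_h,d_h,\phi_h\le C\Phi$. Their total effect on (7)–(9) is at most $C\zeta_k$.

Combining (13)–(15) proves (7) with $2\varepsilon=\min\{1/20,\ \lambda/(2(2N+2)^2)\}$.

Finally, on the block $\sum|\psi_i^k-\mathbf 1_{i>k}|\le2t+\tau$. By (11), the block's contribution to (8) is at most $2\Phi(2t+\tau)$. Together with (14) and (15), this proves (8) and (9). ∎

### D.4 Proof of Lemma 5

The cases $r=0$ and $r=L$ are immediate. Otherwise rotate so that $U$ is diagonal with decreasing entries. Split $V=(V_1,V_2)$ after column $r$, and choose an orthogonal matrix $O$, depending only on $V_1$, such that
$$OV=\begin{pmatrix}X&W\\0&Y\end{pmatrix},\qquad X\in\mathbb R^{r\times r}.$$
Given $V_1$, the entries of $W$ and $Y$ are independent Gaussians of variance one. The conditional mean of $Y$ has squared norm at most $T_r(U)$.

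Put $G=XX^\top+WW^\top$. Projecting the rows of $OV$ onto the row space of $(X,W)$ gives a matrix of rank at most $r$. Therefore
$$R_r\le\operatorname{tr}\{Y(I-W^\top G^{-1}W)Y^\top\}.$$
The middle matrix lies between $0$ and $I$. Averaging over $Y$ first, we get
$$\mathbb ER_r\le T_r(U)+pq-p\,\mathbb E\operatorname{tr}(W^\top G^{-1}W). \tag{16}$$

For a column $\boldsymbol w$ of $W$, let $G'=G-\boldsymbol w\boldsymbol w^\top$ and $\xi=\boldsymbol w^\top G'^{-1}\boldsymbol w$. Then $\boldsymbol w^\top G^{-1}\boldsymbol w=\xi/(1+\xi)$. Let $\mathbb E'$ average over $\boldsymbol w$ alone. Since $\xi$ is a nonnegative Gaussian quadratic form, $\mathbb E'\xi^2\le3(\mathbb E'\xi)^2$ and $\mathbb E'\xi\ge\operatorname{tr}G'^{-1}$. By the Cauchy–Schwarz inequality,
$$\mathbb E'\frac\xi{1+\xi}\ge\frac{(\mathbb E'\xi)^2}{\mathbb E'\xi+\mathbb E'\xi^2}\ge\frac{\operatorname{tr}G'^{-1}}{1+3\operatorname{tr}G'^{-1}} .$$
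Interlacing gives $\operatorname{tr}G'^{-1}\ge\operatorname{tr}G^{-1}\ge\sum_{h\le r}s_h^{-1}\ge\tau/u$. Since $\tau/u\le N$, the last fraction is at least $\tau/\{u(1+3N)\}$. There are $q\ge u/2$ columns, so (16) proves the lemma. ∎

### D.5 Proof of Lemma 6

**Regularity.** Here constants may depend on $L$ and $M$. The derivatives of $\psi^k$ and $F_k$ in $\log s$ are $O(1+R_k)$. For the weights $n_h$, this follows from
$$s_i\Big|\frac{\partial n_h}{\partial s_i}\Big|\le s_i|\operatorname{Cov}(P_{hh},P_{ii})|\le s_in_i\le\Phi_k.$$
Since $\rho_k\le e^{-\eta(F_k-F_L)}=O(e^{-\eta R_k})$, the derivatives of $\bar\psi$ in $\log s$ are bounded.

**Distance between ranks.** From now on, $\langle\cdot\rangle$ averages over $k\sim\rho$. Put
$$G_k=F_k-\min_iF_i,\qquad W_k=G_k+\Pi_k,\qquad \Lambda(k,k')=\sum_{\min(k,k')<h\le\max(k,k')}(s_h+d_h).$$
We claim that
$$\tfrac12|k-k'|\,u_{k'}\le\Lambda(k,k')\le C(W_k+W_{k'}). \tag{17}$$
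The lower bound holds because these $d_h$ sum to $|k-k'|(L+M-k-k')$. For the upper bound, sum the elementary inequality
$$s+d\le2(s-2d)+\frac{9d^2}{s+d}.$$
The terms $s_h-2d_h$ telescope to a difference of two values of $R_k-2p_kq_k$. This quantity differs from $F_k$ by at most $\Pi_k$, since $u_k\tau_k\le\Pi_k$ by (14).

**Cost of averaging.** Let $g^k=V-\widehat U[\psi^k]$ and $\bar g=\langle g^k\rangle$, and take gradients with respect to $V$. The product rule and $\sum_k\nabla\rho_k=0$ give
$$\begin{aligned}S_v[\bar\psi]&=\langle S_v[\psi^k]\rangle-v\langle\|g^k-\bar g\|^2\rangle-2\big\langle\operatorname{tr}\{(\nabla\log\rho_k)^\top(g^k-\bar g)\}\big\rangle\\&\le\langle S_v[\psi^k]\rangle+v^{-1}\langle\|\nabla\log\rho_k\|^2\rangle .\end{aligned}$$
Direct differentiation shows that $\|\nabla(R_k-R_{k'})\|^2\le4\Lambda(k,k')$, and that $\|\nabla\Pi_k\|^2$ and $\|\nabla(u_k\tau_k)\|^2$ are at most $4\Pi_k$. By (17),
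$$\langle\|\nabla\log\rho_k\|^2\rangle=\frac{\eta^2}2\sum_{k,k'}\rho_k\rho_{k'}\|\nabla F_k-\nabla F_{k'}\|^2\le C\eta^2\langle W_k\rangle. \tag{18}$$

**Entropy.** Let $0<\theta\le\eta\le1$, and put $Z=\langle e^{-\theta u_k/2}\rangle$. We have $\rho_k\le e^{-\eta G_k}$. For every $k'$, Gibbs' inequality gives
$$\eta\langle G_k\rangle\le\langle-\log\rho_k\rangle\le\theta\langle\Lambda(k,k')\rangle+\log\sum_ke^{-\theta\Lambda(k,k')} .$$
By (17), the last logarithm is at most $C_\theta e^{-\theta u_{k'}/2}$. Averaging over $k'\sim\rho$, we obtain
$$\langle G_k\rangle\le C(\theta/\eta)\langle W_k\rangle+C_{\theta,\eta}Z. \tag{19}$$

**The terms $\zeta_k$.** We have $\tau_{k+1}\le\tau_k+1$ and $\Pi_{k+1}\ge\Pi_k$. If $s_{k+1}>10u_k$, it follows that
$$F_k-F_{k+1}\ge s_{k+1}-2d_{k+1}-p_k\ge s_{k+1}/2 .$$
In that case $\rho_ks_{k+1}^2\le C_\eta\rho_{k+1}e^{-\eta u_{k+1}}$. Hence
$$\langle\zeta_k\rangle\le C_\eta Z. \tag{20}$$

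**Conclusion.** Let $|v-1|\le\delta<1/2$. By (7), (8), (17) and $|R_k-R_r|\le\Lambda(k,r)$,
$$S_v[\psi^k]\le F_k-\varepsilon\Pi_k+(v-1)R_r+C\delta(W_k+W_r)+C\zeta_k .$$
Since $F_k=F_r-G_r+G_k$ and $\varepsilon\le1$,
$$F_k-\varepsilon\Pi_k\le R_r-2p_rq_r+\kappa p_r\tau_r-\varepsilon(W_k+W_r)+2G_k .$$
Put $W=\langle W_k\rangle+W_r$. Combining these bounds with (18)–(20) gives
$$S_v[\bar\psi]\le vR_r-2p_rq_r+\kappa p_r\tau_r-\{\varepsilon-C(\delta+\eta^2+\theta/\eta)\}W+C_{\theta,\eta}Z .$$
Choose $\eta$, and then $\theta$ and $\delta$, so that the quantity in braces is at least $\varepsilon/2$. By (17),
$$\langle|k-r|\rangle\le CW/u_r,\qquad Z\le e^{-\theta u_r/2}+\langle\mathbf 1_{k>r}\rangle\le e^{-\theta u_r/2}+CW/u_r .$$
Therefore $C_{\theta,\eta}Z\le\varepsilon W/4+Ce^{-cu_r}$. For large $u_r$ this follows from the last display, and for bounded $u_r$ it follows from $Z\le1$.

Finally, $d_h\ge u_r$ for $h\le r$. Thus (9) and (20) give
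$$u_r\sum_h|\bar\psi_h-\mathbf 1_{h>r}|\le Cu_r\langle|k-r|\rangle+C\Pi_r+Cu_rZ\le CW+Ce^{-cu_r}.$$
This proves (4) for small $c_1$.

For the last claim, (4) with $r=L$ gives $S_1[\bar\psi]\le C$. Hence $S_v[\bar\psi]\le C+v\langle\|g^k\|^2\rangle$. We have $\Pi_k\le LM$ and $\langle F_k\rangle\le F_L+\eta^{-1}\log(L+1)$, so $\langle R_k\rangle\le CM^2$. Now apply (8) and (20). ∎

### D.6 Proof of Lemma 7

**Deterministic properties.** We have $0\le\Delta\le1$, and $\Delta$ is Lipschitz in $\log s$ with an absolute constant. Put $v_0=s_j/(16M)$. Substituting $v=xv_0$ with $x\ge1$ shows that $\log\widehat v$ is an infimum of uniformly Lipschitz functions, and that $v_0\le\widehat v\le e^{K_0}v_0$.

By Weyl's inequality, $\gamma_j(V)\le\sqrt M+\gamma_1(\mathcal E)$. The standard bound $\mathbb P(\gamma_1(\mathcal E)>2\sqrt M+x)\le e^{-x^2/2}$ then gives $\mathbb E\widehat v^{\,2}\le C$. It also gives $v_0\le1$ with probability at least $1-e^{-M/2}$.

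**The true variance fits.** Let $y_0=(1-\alpha)/4$, $v_*=y_0^2/16$ and $\mathcal Y=[\sqrt{v_*},2]$. Let $\mu_U$ be the empirical law of the $\gamma_h(U)^2/M$. We show that, for each fixed $a\in(0,1)$,
$$\sup_{y\in\mathcal Y}|\operatorname{Res}_s(y,1,\mu_U)|\le a \tag{21}$$
with probability at least $1-Ce^{-cM}$, uniformly in $U$.

As a function of $V$, $f$ is $C/\sqrt{LM}$-Lipschitz for $y\in\mathcal Y$. It therefore has Gaussian concentration at that scale. Define
$$\mathcal H(V)=M^{-1/2}\begin{pmatrix}0&V\\V^\top&0\end{pmatrix},\qquad \mathcal G=(\mathcal H(V)-\mathrm iy)^{-1}.$$
The diagonal blocks of $\mathcal G$ have traces $\mathrm iM\beta f$ and $\mathrm iM(\beta f+(1-\beta)/y)$. Apply Gaussian integration by parts to $\mathbb E[\mathcal H(\mathcal E)\mathcal G]$. Since $\mathcal G$ has operator norm at most $1/y$, we get
$$\{\mathcal H(U)-\mathrm i\operatorname{diag}(z_1I,z_2I)\}\,\mathbb E\mathcal G=I+O(M^{-1/2})$$
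in operator norm. Here $z_1,z_2$ are evaluated at $t=1$, with $\mathbb Ef$ in place of $f$. The inverse of the matrix in braces has norm at most $1/y$, for every $U$. The normalized trace of its first block gives
$$\mathbb Ef=z_2m_{\mu_U}(z_1z_2)+O(M^{-1/2}).$$
Concentration and a finite net in $y$ now yield (21).

On the event (21), $f\le1/z_1+1$ and $z_1\ge f$, so $f\le2$. At $y=y_0$ we also have $f\ge(1-\alpha)y_0/(16v_0+y_0^2)$. It follows that $v_0\ge v_*$.

**Smaller variances do not fit.** We claim that there is $a_1>0$, depending only on $\alpha$, such that (21) with $a\le a_1$ implies
$$\Delta(s/v)\ge a_1\qquad\text{for all }v\in[v_*,e^{-\delta/4}]. \tag{22}$$
Note that $\operatorname{Res}_{s/v}(y,1,\mu)=\sqrt v\operatorname{Res}_s(y\sqrt v,v,\mu_v)$, where $\mu_v$ is $\mu$ dilated by $v$.

Suppose that the claim fails. Take a limit of counterexamples, using compactness of the probability measures on $[0,\infty]$. We obtain $\beta\in[0,1]$, $v<1$, a limiting function $f$, and measures $\mu,\mu'$ with $\mu'(\{0\})\ge1-\alpha$. They satisfy
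$$\operatorname{Res}(y,1,\mu)=\operatorname{Res}(y,v,\mu')=0$$
on an interval of $y$. By analyticity, these equations hold for all $y>0$.

Let $z_i$ and $z_i'$ correspond to $t=1$ and $t=v$. Put
$$w=z_1'z_2',\qquad m'=m_{\mu'}(w)=f/z_2',\qquad b=1+(1-v)\beta m'.$$
The definitions give $z_2=bz_2'$ and $z_1z_2'=bw+(1-v)(1-\beta)$. Hence
$$m'=b\,m_\mu\big(b\{bw+(1-v)(1-\beta)\}\big).$$
This holds for all large $w$, and so by analyticity for all $w>0$. Since $m_\mu(x)\le1/x$, it implies
$$(1-v)\,m'\,(\beta wm'+1-\beta)\le1 .$$
But $wm'\ge1-\alpha$, so the left side is at least $(1-v)(1-\alpha)^2/w$. Letting $w\to0$ gives a contradiction, which proves (22).

**Conclusion.** Set $K_0=a_1^{-1}\log(1/v_*)$ and $a=\min\{a_1,1/2,\delta/(8K_0)\}$, and assume $\gamma_j(U)^2\le aM$. Work on the event where (21) holds and $v_0\le1$. By (22), $\widehat v\ge e^{-\delta/4}$.

Now move the atoms of $\mu_U$ with index at least $j$ to zero. The resulting measure has mass at least $1-\alpha$ at zero, and the residual changes by at most $a$ on $1\le y\le2$. Thus $\Delta(s)\le2a$. Taking $v=1$ in the definition of $\widehat v$ gives $\widehat v\le e^{\delta/4}$. ∎
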